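\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Competing Networks with Topology-Independent Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperative diffusion network can choose its step-size without knowing its topology. We determine when two competing networks can do the same, and at what cost. Competing diffusion has this property when the coupling between the teams is weaker than the curvature of the local costs. Above this threshold it fails, and so does every linear strategy that treats teammates alike. We then develop echo diffusion, in which each team recovers its own action from the messages of its opponent. It solves every strongly monotone game on every network, with arbitrary link latencies, for step-sizes within an absolute constant of the centralized range. It has no bias, and its steady-state error bound does not depend on the topology. With exact gradients it needs $O(\kappa^2\tau\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number and $\tau$ is the transit time of the network. We prove that no linear strategy that converges on all networks improves on $\kappa^2\tau$ in the worst case. Such strategies therefore cannot attain the linear dependence on $\kappa$ of the extragradient method.
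\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}
Two teams $\N^{(1)}$ and $\N^{(2)}$, with $K_1$ and $K_2$ agents, choose actions $w^{(1)}\in\mathbb{R}^{M_1}$ and $w^{(2)}\in\mathbb{R}^{M_2}$. We write $w=(w^{(1)},w^{(2)})$, and $t'$ for the opponent of team $t$. Team $t$ minimizes, over its own action,
\begin{equation}
J^{(t)}(w)\triangleq\frac1{K_t}\sum_{k\in\N^{(t)}}J_k(w).
\end{equation}
Agent $k\in\N^{(t)}$ can only sample the gradient of its private cost $J_k$ with respect to $w^{(t)}$. Let $G_k(w)\in\mathbb{R}^{M_1+M_2}$ hold this gradient in block $t$ and zeros in the other block. An equilibrium $w^o$ is a zero of
\begin{equation}
F(w)\triangleq\sum_{t=1}^2\frac1{K_t}\sum_{k\in\N^{(t)}}G_k(w).
\end{equation}
With central coordination, the teams could run gradient play:
\begin{equation}\label{eq:central}
w_i=w_{i-1}-\mu F(w_{i-1}).
\end{equation}
If $F$ is $\nu$-strongly monotone and each $G_k$ is $\delta$-Lipschitz, this recursion tolerates step-sizes of order $\nu/\delta^2$, and in general no larger ones (see Section~\ref{sec:example}). We set $\kappa\triangleq\delta/\nu$.

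Vlaski and Sayed~\cite{VS} decentralized \eqref{eq:central} by letting each team infer the opposing action through a few cross-team links. On a given network, their algorithm approximates centralized play when $\mu$ is small. An adaptive network, however, runs at a fixed step-size, and its agents generally know neither their own graph nor that of the opponent. We therefore ask whether one recursion, with one step-size, can be stable on all networks. The answer has three parts.
\begin{enumerate}
\item For competing diffusion, and for the whole class of linear strategies that treat teammates alike, there is a sharp threshold at the point where coupling equals curvature (Theorem~\ref{thm:threshold}).
\item Singling out one link in each direction removes the threshold. The resulting algorithm is stable and unbiased on every network for $\mu\le\nu/(16\delta^2)$, and the local costs need only be smooth (Theorem~\ref{thm:echo}). If teammates share a cost, no link needs to be singled out and the network may vary with time (Theorem~\ref{thm:free}).
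\item The convergence time $\kappa^2\tau$ of this algorithm is optimal, up to an absolute constant, among linear strategies that converge on all networks (Theorem~\ref{thm:lower}).
\end{enumerate}
The impossibility results concern the time-invariant recursions of Definition~\ref{def:linear}. They do not cover protocols that measure the network and retune themselves, or that synchronize through acknowledgments.

\subsection{Related Works}
In cooperative estimation, diffusion is stable in the mean on every topology once the individual agents are stable~\cite{TS}. Bias-corrected variants~\cite{NIDS,ED} converge exactly, and the step-size range in~\cite{NIDS} is independent of the network. Sums of monotone operators are treated in~\cite{NNT}. These results rely on the convexity or monotonicity of each local term. In a game, $G_k$ is not monotone once it depends on the opposing action, even if $J_k$ is strongly convex in the agent's own action.

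For competing networks, convergence under strong monotonicity is established in~\cite{ZCS} for sufficiently small step-sizes, and a topology-dependent bias is studied in~\cite{Bias}. Linearly convergent methods for games with partial information~\cite{BG,ML,ZTWA} have step-size conditions that involve the network; the one in~\cite{ML} also uses representative agents. Continuous-time schemes can dispense with knowledge of the graph by adapting their gains~\cite{DG}. Under arbitrary delays, the classical guarantees require diagonal dominance~\cite{CM,LB}. Parts (a) and (b) of Theorem~\ref{thm:threshold} adapt that theory to competing diffusion. We are not aware of an earlier fixed linear recursion that solves all strongly monotone team games on all networks.

Our algorithm borrows two ideas. Averaging delayed \emph{updated iterates}, instead of delayed gradients, gives delay-independent step-sizes for convex minimization with a server~\cite{MIMA}. The proof there uses that every local update is a contraction, which fails here. Pulling iterates while pushing updates goes back to~\cite{PSXN}. The new observation is that averaging dissipates enough energy to compensate for local updates that expand distances.

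The passage from long delays to zeros of polynomials is standard for delay equations~\cite{HIT}, and complex analysis was used to bound convergence rates in games in~\cite{Az}. The lower bounds in~\cite{Az,LRS} apply to tuned methods and grow linearly with the coupling. Theorem~\ref{thm:lower} gives a quadratic bound, which arises from requiring stability on networks other than the one in use.

\section{Algorithm Development}
\subsection{Network Model}
Following~\cite{VS}, team $t$ has a combination matrix $A^{(t)}\in\mathbb{R}^{K_t\times K_t}$ and an inference matrix $A^{(t't)}\in\mathbb{R}^{(K_1+K_2)\times K_t}$. In both, entry $(\ell,k)$ is the nonnegative weight that agent $k$ gives to agent $\ell$.

\begin{assumption}[\textbf{Connectivity}]\label{as:net}
Each $A^{(t)}$ is primitive and doubly stochastic. The columns of $A^{(t't)}$ sum to one, and every agent of team $t$ can be reached from team $t'$ along links of $A^{(t't)}$.
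\end{assumption}

We also give each link $\ell\to k$ an integer latency $d_{\ell k}\ge1$: at time $i$, agent $k$ reads what $\ell$ stored at time $i-d_{\ell k}$. Unit latencies give the model of~\cite{VS}. A \emph{network} is a choice of matrices satisfying Assumption~\ref{as:net}, together with latencies. In each network we mark one cross-team link in each direction, from a sender $s_{t'}\in\N^{(t')}$ to a receiver $r_t\in\N^{(t)}$. We call these agents \emph{gateways}.

\subsection{Limits of Competing Diffusion}
In competing diffusion~\cite{VS}, agent $k\in\N^{(t)}$ holds an action $w_{k,i}^{(t)}$ and an estimate $w_{k,i}^{(t')}$ of the opposing action. With exact gradients and unit latencies, it runs
\begin{align}
\phi_{k,i}^{(t)}&=w_{k,i-1}^{(t)}-\mu\nabla_{w^{(t)}}J_k(w_{k,i-1}),\\
w_{k,i}^{(t)}&=\sum_{\ell}a_{\ell k}^{(t)}\phi_{\ell,i}^{(t)},\qquad
w_{k,i}^{(t')}=\sum_{\ell}a_{\ell k}^{(t't)}w_{\ell,i-1}^{(t')}.
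\end{align}
The following class contains this recursion and its variants with gradient tracking, bias correction, momentum or optimistic steps.

\begin{definition}[\textbf{Linear strategy}]\label{def:linear}
Each agent stores a finite list $Z_{k,i}$ of vectors, each of type 1 (in $\mathbb{R}^{M_1}$) or type 2 (in $\mathbb{R}^{M_2}$). One entry is its action, and all entries vanish for $i\le0$. At time $i$, agent $k\in\N^{(t)}$ has access to
\[
Z_{k,i-1},\qquad \sum_\ell a_{\ell k}^{(t)}Z_{\ell,i-d_{\ell k}},\qquad \sum_\ell a_{\ell k}^{(t't)}Z_{\ell,i-d_{\ell k}}.
\]
The receiver $r_t$ also reads the list of $s_{t'}$ over the marked link. The agent computes $Z_{k,i}$ by a fixed finite sequence of evaluations of its own gradient and real linear combinations of vectors of equal type. This program may depend on the constants of the class of games, on $t,K_1,K_2$, and on whether the agent is a sender or a receiver, but on nothing else. The strategy is \emph{symmetric} if it makes no use of the marking, so that teammates run the same program.
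\end{definition}

We will repeatedly use Hurwitz's theorem: a locally uniform limit of zero-free analytic functions on a domain is zero-free or identically zero. We denote the imaginary unit by $\jmath$.

\begin{theorem}[\textbf{Coupling threshold}]\label{thm:threshold}
Consider games in which each $J_k$ is $m$-strongly convex and $L$-smooth in the agent's own action, with a gradient that is $\gamma$-Lipschitz in the opposing action. Let the gradients be exact.
\begin{enumerate}
\item[(a)] If $\gamma<m$ and $0<\mu\le1/L$, competing diffusion converges exponentially on every network. The limit is $w^o$ when teammates share a cost.
\item[(b)] Let teammates share a quadratic cost, and let $B_{st}$ be the blocks of the Jacobian of $F$. If $B_{22}^{-1}B_{21}B_{11}^{-1}B_{12}$ has spectral radius above one, then for every $\mu>0$ competing diffusion has an exponentially growing mode on some network with unit latencies. For $\gamma>m$ this covers the zero-sum game $\frac m2x^2+\gamma xy-\frac m2y^2$.
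\item[(c)] Let $\gamma>m$. Take any symmetric linear strategy that converges to $w^o$ whenever teammates share a quadratic cost with sufficiently weak coupling. Then its iterates are unbounded on some four-agent network with unit latencies, for a quadratic game with $F(w)=m(w-w^o)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Compare two runs. Let $\Delta$ bound, at some time, the distances between all corresponding vectors, including those in transit. Combination steps preserve this bound, and every $\phi$ computed later obeys the smaller bound $(1-\mu m+\mu\gamma)\Delta$. By Assumption~\ref{as:net}, after a number of steps that depends only on the network, every vector is a convex combination giving weight at least $1/2$ to these new $\phi$'s. A power of the recursion is therefore a contraction. When teammates share a cost, consensus on $w^o$ is its fixed point.

(b) Give each team $n^2$ agents, with all entries of $A^{(t)}$ equal. For inference, agent 1 copies an opponent, and agent $k>1$ copies agent $\min(k,n)-1$. Put $h_n(z)=n^{-2}\sum_kz^{\min(k,n)}$. The recursion has a mode proportional to $z^{-i}$ whenever
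\[
\det\begin{bmatrix}(1-z)I+\mu zB_{11}&\mu zh_n(z)B_{12}\\ \mu zh_n(z)B_{21}&(1-z)I+\mu zB_{22}\end{bmatrix}=0.
\]
Set $z=e^{s/n}$ and let $n\to\infty$. Then $h_n(z)\to e^s$, and the determinant tends, locally uniformly in $s$, to a nonzero multiple of $\det(I-e^{2s}B_{22}^{-1}B_{21}B_{11}^{-1}B_{12})$. This limit is not identically zero and has a zero with $\operatorname{Re}s<0$. For large $n$, Hurwitz's theorem gives a root with $|z|<1$.

(c) Scale the costs so that $m=1$. Take $M_1=M_2=2$ and view the actions as complex numbers $x,y$. Each team has agents $j=1,2$, with gradients $x+\xi_jy-1$ in team 1 and $y+\xi_jx$ in team 2, where $\xi_j\in\mathbb{C}$. These are gradients of real quadratic costs. Let $A^{(t)}$ have off-diagonal entries $\eta\in(0,1)$. The inference matrix uses the weights $\frac12A^{(t)}$ within the team, and weight $\frac12$ on the opponent with the same number.

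Setting $\eta=0$ splits the recursion into two isolated pairs. Let $X(z,\xi)=\sum_ix_iz^i$ be the generating function of the action of team 1 in a pair with parameter $\xi$. The recursion is affine, with coefficients polynomial in $\xi$. Hence
\[
X(z,\xi)=\frac{P(z,\xi)}{(1-z)^nQ(z,\xi)},
\]
where $n\ge0$, the polynomials $P,Q$ are coprime, $Q(0,\xi)=1$, and $Q(1,\cdot)\not\equiv0$.

If $\xi_1=\xi_2=\xi$, teammates hold equal lists, so the trajectory does not depend on $\eta$. For small $|\xi|$ the hypothesis therefore gives $x_i\to1/(1-\xi^2)$, and so
\begin{equation}\label{eq:taylor}
\frac{Q(1,\xi)}{1-\xi^2}=\lim_{z\to1}(1-z)^{1-n}P(z,\xi).
\end{equation}
The right side is zero if $n=0$. Otherwise it is, up to sign, a Taylor coefficient of $P$ at $z=1$. In both cases it is a polynomial in $\xi$, which forces $Q(1,1)=0$.

By Hurwitz's theorem, for every real $z<1$ close to one, $Q(z,\cdot)$ has a zero $\xi$ with $|\xi|<\gamma$. Since $P$ and $Q$ have finitely many common zeros, we can fix such a pair for which $z$ is a pole of $X(\cdot,\xi)$.

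Now take $\xi_1=\xi$ and $\xi_2=-\xi$, so that the couplings cancel in $F$. As $\eta\to0$, the rational generating function of agent 1 converges to $X(\cdot,\xi)$ uniformly on a small circle around this pole. For small $\eta>0$ it must have a pole inside the circle, since otherwise the limit would be analytic there. A pole in the open unit disc means that the iterates are unbounded.
\end{proof}

\subsection{Echo Diffusion}
In part (b), a team keeps moving toward its best response while its information ages. To prevent this, we do not let a team retain its own action. It receives a joint vector $w$, takes one gradient step in its own block, and returns the whole vector. Its next step starts from the echo of that message, to which the opponent has added one step of its own.

In part (c), a poorly connected group of agents plays an unstable game among itself. To prevent this, we let all updates of a team diffuse to one sender, where each agent receives weight exactly $1/K_t$. Below, $\widehat G_{k,i}$ is the approximation of $G_k$ formed from the sample of agent $k$ at time $i$.

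\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1 (Echo diffusion).} All variables lie in $\mathbb{R}^{M_1+M_2}$ and vanish for $i\le0$. For $i\ge1$, each $k\in\N^{(t)}$ computes
\begin{align}
w_{k,i}&=\begin{cases}v_{s_{t'},\,i-d_{s_{t'}k}},&k=r_t,\\[2pt] \sum_{\ell\in\N^{(t)}}a_{\ell k}^{(t)}w_{\ell,i-d_{\ell k}},&k\ne r_t,\end{cases}\label{eq:pull}\\
\phi_{k,i}&=w_{k,i}-\mu\widehat G_{k,i}(w_{k,i}),\label{eq:adapt}\\
v_{k,i}&=\frac{\phi_{k,i}}{K_t}+\sum_{\ell\in\N^{(t)}\setminus\{s_t\}}a_{\ell k}^{(t)}v_{\ell,i-d_{\ell k}}.\label{eq:push}
\end{align}
\hrule\medskip

With exact gradients this is a linear strategy: the sender stores $v$ in a separate entry, and zero in the entry that its teammates combine. Each agent makes one gradient evaluation and one exchange per iteration. Apart from the step-size, the only global quantity it uses is the size of its own team.

We will also analyze a symmetric version, which needs neither gateways nor team sizes. It keeps \eqref{eq:adapt} and replaces \eqref{eq:pull} and \eqref{eq:push} by
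\begin{equation}\label{eq:free}
\begin{aligned}
w_{k,i}&=\sum_{\ell\in\N^{(t)}}a_{\ell k}^{(t't)}w_{\ell,i-d_{\ell k}}+\sum_{\ell\in\N^{(t')}}a_{\ell k}^{(t't)}v_{\ell,i-d_{\ell k}},\\
v_{k,i}&=\frac12\phi_{k,i}+\frac12\sum_{\ell\in\N^{(t)}}a_{\ell k}^{(t)}v_{\ell,i-d_{\ell k}}.
\end{aligned}
\end{equation}

\section{Convergence Analysis}
In the following assumptions, $\langle\cdot,\cdot\rangle$ is any inner product on $\mathbb{R}^{M_1+M_2}$, with norm $\|\cdot\|$. The recursions do not depend on it.

\begin{assumption}[\textbf{Smoothness and centralized stability}]\label{as:game}
There are $\delta\ge\nu>0$ and a zero $w^o$ of $F$ such that every $G_k$ is $\delta$-Lipschitz and
\begin{equation}\label{eq:stable}
\langle F(w),w-w^o\rangle\ge\nu\|w-w^o\|^2\quad\text{for all }w.
\end{equation}
\end{assumption}

This covers strongly monotone games, but does not require convexity. By Lyapunov's theorem it also covers, for a suitable inner product, every quadratic game on which \eqref{eq:central} is exponentially stable for some $\mu>0$.

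\begin{assumption}[\textbf{Gradient noise}]\label{as:noise}
The samples are independent across agents and time. For every $w$, we have $\E\widehat G_{k,i}(w)=G_k(w)$ and $\E\|\widehat G_{k,i}(w)-G_k(w)\|^2\le\sigma^2$.
\end{assumption}

We write $\widetilde w=w-w^o$, and likewise for $\phi$ and for the messages $v_{s_t}$. Put $\zeta\triangleq\max_k\|G_k(0)\|$, so that $\|w^o\|\le2\zeta/\nu$ by \eqref{eq:stable}.

\subsection{Mean-Square Stability}
We describe the network through two random walks, independent of the data, that start at an agent $k\in\N^{(t)}$. The backward walk moves from $j$ to $\ell$ with probability $a_{\ell j}^{(t)}$ until it reaches $r_t$, and then crosses the marked link. The forward walk moves from $j$ to $\ell$ with probability $a_{j\ell}^{(t)}$ until it reaches $s_t$. Let $S_k$ and $R_k$ be their total latencies. We use $\Av$ and $\Pr$ for averages and probabilities over the walks, and reserve $\E$ for the data. The \emph{transit time} is
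\begin{equation}
\tau\triangleq\max\Big\{\max_k\Av S_k,\ \max_k\Av R_k,\ \max_{\ell\to k}d_{\ell k}\Big\}.
\end{equation}
It is finite by Assumption~\ref{as:net}. Iterating \eqref{eq:pull} and \eqref{eq:push} gives, for all integers $i$,
\begin{equation}\label{eq:unroll}
w_{k,i}=\Av\,v_{s_{t'},i-S_k},\qquad v_{s_t,i}=\frac1{K_t}\sum_{k\in\N^{(t)}}\Av\,\phi_{k,i-R_k}.
\end{equation}
Each message thus results from one step by each team, with gradients evaluated at many different points. Condition \eqref{eq:stable} does not apply to such a mixture directly. The first lemma shows that the spread among the points, which causes the gradient error, also reduces the norm of their average by enough to absorb it.

\begin{lemma}[\textbf{Dissipation by averaging}]\label{lem:diss}
Let $(\alpha,\beta)$ be a random pair of indices and $x_\beta$ a bounded family of vectors. Let $H_\alpha,H_\beta$ be $\delta$-Lipschitz maps that vanish at zero and satisfy $\langle x,\Av H_\alpha(x)+\Av H_\beta(x)\rangle\ge\nu\|x\|^2$ for all $x$. Define
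\begin{gather*}
\bar x=\Av x_\beta,\qquad V^2=\Av\|x_\beta-\bar x\|^2,\qquad W^2=\Av\|x_\beta\|^2=\|\bar x\|^2+V^2,\\
y_\alpha=\Av[x_\beta-\mu H_\beta(x_\beta)\mid\alpha],\qquad \Phi=\Av[y_\alpha-\mu H_\alpha(y_\alpha)].
\end{gather*}
If $0<\mu\le\nu/(16\delta^2)$, then $\|\Phi-\bar x\|\le3\mu\delta W$ and
\begin{equation}
\|\Phi\|^2\le(1-\mu\nu)W^2-\tfrac14V^2.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\mu\nu\le\mu\delta\le1/16$. We have $\Phi=\bar x-\mu g$, where $g=\Av H_\beta(x_\beta)+\Av H_\alpha(y_\alpha)$. By the inequalities of Jensen and Minkowski, the root-mean-square norms of $y_\alpha$ and $y_\alpha-\bar x$ are at most $(1+\mu\delta)W$ and $V+\mu\delta W$. Therefore
\[
\|g\|^2\le(2+\mu\delta)^2\delta^2W^2\le5\delta^2W^2,\qquad
\|g-\Av H_\alpha(\bar x)-\Av H_\beta(\bar x)\|\le\delta(2V+\mu\delta W).
\]
This gives the first claim. Expanding the square and using $4\mu\delta WV\le\frac12V^2+8\mu^2\delta^2W^2$,
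\begin{align*}
\|\Phi\|^2&\le(1-2\mu\nu)\|\bar x\|^2+4\mu\delta WV+7\mu^2\delta^2W^2\\
&\le(1-2\mu\nu+15\mu^2\delta^2)W^2-(\tfrac12-2\mu\nu)V^2.
\end{align*}
The condition on $\mu$ gives the second claim.
\end{proof}

From now on an index is a pair (agent, time). A \emph{round trip} is a random pair of indices $(\alpha,\beta)$, independent of the data, with $\alpha$ in one team, $\beta$ in the other team at an earlier time, and
\[
w_\alpha=\Av[\phi_\beta\mid\alpha].
\]
It is \emph{uniform} if the agent of $\alpha$ is uniformly distributed on its team and, given $\alpha$, so is the agent of $\beta$. We use the notation of Lemma~\ref{lem:diss} with $x_\beta=\widetilde w_\beta$.

Let $n_{k,i}=\widehat G_{k,i}(w_{k,i})-G_k(w_{k,i})$ for $i\ge1$, and $n_{k,i}=0$ otherwise. Noise that arrives over a slow path may already have influenced $\bar x$ over a fast one. The spread controls this correlation as well.

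\begin{lemma}[\textbf{Delayed noise}]\label{lem:noise}
Let $\omega$ be either index of a round trip, and suppose that it takes each value with probability at most $1/K$, where $K\ge1$. Then
\begin{equation}
\big|\E\langle\bar x,\Av n_\omega\rangle\big|\le\sigma\sqrt{\frac{2+\ln K}{K}}\,\sqrt{\E V^2}.
\end{equation}
\end{lemma}

\begin{proof}
Number the indices with positive time as $j=1,2,\dots$, in order of time and then of agent. Put $p_j=\Pr(\omega=j)$ and $q_j=p_1+\dots+p_j$. For a random vector $u$, let $\Delta_ju$ be the change in its conditional expectation when sample $j$ is revealed. These differences are orthogonal in mean square, and $n_j=\Delta_jn_j$.

The vector $\psi_l=\Av[x_\beta\mid\omega=l]$ depends only on samples before $l$, so $\Delta_j\psi_l=0$ for $j\ge l$. By Jensen's inequality and orthogonality,
\[
\E V^2\ge\sum_lp_l\,\E\|\psi_l-\bar x\|^2\ge\sum_lp_l\sum_{j\ge l}\E\|\Delta_j\bar x\|^2=\sum_jq_j\,\E\|\Delta_j\bar x\|^2.
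\]
Hence, by the Cauchy--Schwarz inequality,
\[
\big|\E\langle\bar x,\Av n_\omega\rangle\big|=\Big|\sum_jp_j\,\E\langle\Delta_j\bar x,n_j\rangle\Big|\le\sigma\Big(\sum_{j:\,p_j>0}\frac{p_j^2}{q_j}\Big)^{1/2}\sqrt{\E V^2}.
\]
The terms with $q_j\le2/K$ are at most $p_j$ and sum to at most $2/K$. Every other term has $q_{j-1}>1/K$ and is at most $K^{-1}\ln(q_j/q_{j-1})$. These sum to at most $K^{-1}\ln K$.
\end{proof}

For the symmetric version \eqref{eq:free}, uniformity will be replaced by the condition that every pair of opponents is stable on its own:
\begin{equation}\label{eq:pair}
\langle G_k(w)+G_\ell(w),w-w^o\rangle\ge\nu\|w-w^o\|^2\quad\text{for all }w,\ k\in\N^{(1)},\ \ell\in\N^{(2)}.
\end{equation}
This coincides with \eqref{eq:stable} when teammates share a cost.

\begin{lemma}[\textbf{One round trip}]\label{lem:trip}
Let Assumptions~\ref{as:game} and~\ref{as:noise} hold, with $0<\mu\le\nu/(16\delta^2)$. Suppose that the round trip is uniform, and put $\bar\sigma^2=\sigma^2\sum_t(2+\ln K_t)/K_t$. Alternatively, suppose that \eqref{eq:pair} holds, and put $\bar\sigma^2=4\sigma^2$. If $p$ is the probability that the time of $\beta$ is nonpositive, then
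\begin{equation}
\E\|\Av\widetilde\phi_\alpha\|^2\le\Big(1-\frac{\mu\nu}2\Big)\Av\,\E\|\widetilde w_\beta\|^2+11\mu^2\bar\sigma^2+\frac{90\mu\zeta^2}{\nu}\,p.
\end{equation}
\end{lemma}

\begin{proof}
Put $H_{k,i}(x)=G_k(w^o+x)-G_k(w^o)$. In both cases the hypothesis of Lemma~\ref{lem:diss} holds. For all integers $i$,
\[
\widetilde\phi_{k,i}=\widetilde w_{k,i}-\mu H_{k,i}(\widetilde w_{k,i})-\mu G_k(w^o)-\mu b_{k,i},\qquad b_{k,i}\triangleq n_{k,i}-\mathbf 1_{\{i\le0\}}G_k(0).
\]
The terms $G_k(w^o)$ disappear from the averages below. In the uniform case they average to a block of $F(w^o)=0$. Under \eqref{eq:pair}, continuity gives $G_k(w^o)+G_\ell(w^o)=0$, and both terms vanish because they occupy different blocks. Consequently $\widetilde w_\alpha=y_\alpha-\mu\Av[b_\beta\mid\alpha]$ and
\[
\Av\widetilde\phi_\alpha=\Phi-\mu\Av[b_\alpha+b_\beta]-\mu\Av[H_\alpha(\widetilde w_\alpha)-H_\alpha(y_\alpha)].
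\]
Write the right side as $\Phi-\mu n+e$, with $n=\Av[n_\alpha+n_\beta]$.

The noise terms are orthogonal. In the uniform case their weights, also conditionally on $\alpha$ for $n_\beta$, are at most $1/K_t$. In the other case the same holds with $K_t$ replaced by one, which gives the stated value of $\bar\sigma^2$. Thus $\E\|n\|^2$ and $\E\|\Av[n_\beta\mid\alpha]\|^2$ are at most $\bar\sigma^2/2$. It follows that
\[
\sqrt{\E\|e\|^2}\le3\mu\zeta p+\mu^2\delta\bar\sigma/\sqrt2,\qquad\text{so}\qquad \E\|e\|^2\le18\mu^2\zeta^2p+\mu^4\delta^2\bar\sigma^2.
\]
Split $\langle\Phi,n\rangle=\langle\bar x,n\rangle+\langle\Phi-\bar x,n\rangle$. Lemmas~\ref{lem:diss} and~\ref{lem:noise} give
\begin{align*}
\E\|\Phi-\mu n\|^2&\le(1-\mu\nu)\E W^2-\tfrac14\E V^2+2\sqrt2\,\mu\bar\sigma\sqrt{\E V^2}+3\sqrt2\,\mu^2\delta\bar\sigma\sqrt{\E W^2}+\tfrac12\mu^2\bar\sigma^2\\
&\le(1-\mu\nu+4\mu^2\delta^2)\E W^2+\big(8+\tfrac98+\tfrac12\big)\mu^2\bar\sigma^2\\&\le\big(1-\tfrac34\mu\nu\big)\E W^2+10\mu^2\bar\sigma^2.
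\end{align*}
Finally, apply $\|u+e\|^2\le(1+\frac{\mu\nu}4)\|u\|^2+\frac5{\mu\nu}\|e\|^2$. The coefficient of $\mu^2\bar\sigma^2$ becomes at most $10\cdot\frac{65}{64}+\frac5{16}<11$.
\end{proof}

No property of the graph has entered so far, apart from the representation \eqref{eq:unroll}. The graph determines only how long a round trip takes.

\begin{theorem}[\textbf{Stability on every network}]\label{thm:echo}
Let Assumptions~\ref{as:net}--\ref{as:noise} hold, with $0<\mu\le\nu/(16\delta^2)$. For every agent $k$ and all $i\ge0$, Algorithm~1 satisfies
\begin{equation}\label{eq:main}
\E\|w_{k,i}-w^o\|^2\le\frac{400\zeta^2}{\nu^2}\exp\Big(-\frac{\mu\nu\,i}{32\,\tau}\Big)+\frac{22\mu\sigma^2}{\nu}\sum_{t=1}^2\frac{2+\ln K_t}{K_t}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\theta=\mu\nu/(32\tau)$. We first bound exponential moments by the usual argument of Khas'minskii. Stop either walk after at most $N$ steps, with latencies $d_1,d_2,\dots$ and total $T$. Then
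\[
e^{\theta T}-1=\sum_j(e^{\theta d_j}-1)e^{\theta(d_{j+1}+\cdots)},\qquad e^{\theta d_j}-1\le2\theta d_j.
\]
If $f$ is the maximum of $\Av e^{\theta T}$ over starting agents, the Markov property gives $f-1\le2\theta\tau f$. Letting $N\to\infty$ shows that $\Av e^{\theta S_k}$ and $\Av e^{\theta R_k}$ are at most $(1-2\theta\tau)^{-1}$.

Fix $t$. Draw $k\in\N^{(t)}$ and $\ell\in\N^{(t')}$ uniformly and independently, and run independent walks from them. By \eqref{eq:unroll}, the indices
\[
\alpha=(k,\ i-R_k),\qquad\beta=(\ell,\ i-R_k-S_k-R_\ell)
\]
form a uniform round trip with $v_{s_t,i}=\Av\phi_\alpha$. The total delay $D=R_k+S_k+R_\ell+S_\ell\ge2$ satisfies
\[
\Av e^{\theta D}\le(1-2\theta\tau)^{-4}\le(1-\mu\nu/4)^{-1}\le\tfrac{64}{63}.
\]
Let $u_i=\E\|\widetilde v_{s_t,i}\|^2$. Lemma~\ref{lem:trip} and Jensen's inequality give, for $i\ge1$,
\[
u_i\le\Big(1-\frac{\mu\nu}2\Big)\Av u_{i-D}+11\mu^2\bar\sigma^2+\frac{90\mu\zeta^2}\nu\Pr(D\ge i).
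\]
We claim that $u_i\le380\,\zeta^2\nu^{-2}e^{-\theta i}+22\mu\bar\sigma^2/\nu$. This holds for $i\le0$, where $u_i=\|w^o\|^2$. The induction step follows from
\[
\Big(1-\frac{\mu\nu}2\Big)\Av e^{\theta D}\le1-\frac{\mu\nu}4,\qquad \Pr(D\ge i)\le\tfrac{64}{63}e^{-\theta i},\qquad 90\cdot\tfrac{64}{63}\le\tfrac{380}4.
\]
The first identity in \eqref{eq:unroll} transfers the bound to every agent, at the cost of a factor at most $64/63$ in the transient term.
\end{proof}

The steady-state term in \eqref{eq:main} involves no spectral gap, latency or measure of heterogeneity. Up to the logarithms and a constant, it equals the error of centralized stochastic play with the same step-size on the game $F(w)=\nu w$. With exact gradients and $\mu=\nu/(16\delta^2)$, the bound shrinks by a factor $\epsilon$ every $512\,\kappa^2\tau\ln(1/\epsilon)$ iterations.

Theorem~\ref{thm:threshold}(c) shows that no symmetric strategy has these guarantees. Its obstruction, an unstable pair of opponents, is excluded by \eqref{eq:pair}.

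\begin{theorem}[\textbf{Stability without gateways}]\label{thm:free}
Let Assumptions~\ref{as:game} and~\ref{as:noise} and condition \eqref{eq:pair} hold, with $0<\mu\le\nu/(16\delta^2)$. On every network, the recursion \eqref{eq:adapt}, \eqref{eq:free} satisfies
\begin{equation}
\limsup_{i\to\infty}\E\|w_{k,i}-w^o\|^2\le88\mu\sigma^2/\nu.
\end{equation}
The same holds for left-stochastic matrices and latencies that vary with time independently of the data, provided that old information fades in the following sense. When \eqref{eq:free} is iterated to express $w_{k,i}$ through the $\phi$'s, the total weight on times before any fixed time tends to zero as $i\to\infty$.
\end{theorem}

\begin{proof}
Iterating \eqref{eq:free} expresses $w_{k,i}$ as a convex combination of earlier $\phi$'s of the opposing team, where zero initial values count as $\phi$'s at nonpositive times. On a fixed network the weights fade, because the corresponding backward walk terminates almost surely. Using the representation twice gives a round trip with $w_{k,i}=\Av\phi_\alpha$, in which the time of $\beta$ tends to infinity in probability. By Lemma~\ref{lem:trip} and induction, the mean-square errors are bounded. Their largest limit superior $u$ therefore obeys $u\le(1-\mu\nu/2)u+44\mu^2\sigma^2$.
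\end{proof}

\subsection{Optimality of the Convergence Time}
In a centralized implementation, extragradient steps reduce the dependence on the condition number from $\kappa^2$ to $\kappa$~\cite{Tseng,Az}. We now show that no linear strategy achieves such a reduction while converging on all networks, whatever its memory and its number of local gradient evaluations.

\begin{theorem}[\textbf{Price of topology independence}]\label{thm:lower}
Let $\kappa\ge64$. Suppose that a linear strategy with exact gradients converges to the equilibrium on every network, for every quadratic game with $M_1=M_2=2$ in which $F$ is $\nu$-strongly monotone and each $G_k$ is $\delta$-Lipschitz, in the standard norm. Then, for every sufficiently large integer $\tau$, there are a four-agent network with transit time $\tau$ and such a game for which the action $x_i$ of team 1 satisfies
\begin{equation}
\limsup_{i\to\infty}\|x_i-x^o\|^{1/i}\ge\exp\Big(-\frac{4000}{\kappa^2\tau}\Big),
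\end{equation}
where $x^o$ is the first block of $w^o$.
\end{theorem}

The reason is that two teammates whose latencies differ by a phase $2\vartheta$ change the apparent game by an amount of order $\vartheta$, while adding damping only of order $\vartheta^2$. For $\vartheta$ of order $1/\kappa$, the apparent game can be singular.

\begin{proof}
\emph{Step 1: The instances.} Scale the costs so that $\delta=4$, and put $\varepsilon=2\nu=8/\kappa\le1/8$. View the actions as complex numbers $x,y$. Team 1 is one agent with gradient $x+y-1$. Team 2 has a center with gradient $y$, which is its sender and receiver, and two leaves with gradients $y+\frac32c_jx$, $j=1,2$. Call $(c_1,c_2)$ \emph{admissible} if
\[
c_1=c+h,\qquad c_2=c-h,\qquad|c|<1-\varepsilon,\qquad|h|<1.
\]
Then $F=(x+y-1,\ y+cx)$ is strongly monotone with constant $(1-|c|)/2>\nu$, all gradients are 4-Lipschitz, and $x^o=1/(1-c)$.

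In $A^{(2)}$, the center gives weight $1/3$ to itself and to each leaf. Each leaf gives $1/3$ to the center and $2/3$ to itself, and uses the same weights for inference. For inference, the center and the agent of team 1 copy each other. The link from the center to leaf $j$ has latency $d_j-1\ge1$, and all other latencies are one. If $d_1=d_2=d$, then $\tau=d+2$.

\emph{Step 2: The generating function.} At a leaf, the vectors of type 1 do not depend on its gradient. The recursion for those of type 2 involves $c_j$ only as a factor multiplying vectors of type 1. Both leaves run the same program, so the transfer matrix from the list of the center to that of leaf $j$ is $z^{d_j-1}(T_0(z)+c_jT_1(z))$. Here $T_0,T_1$ are rational, analytic at zero, and determined by the strategy. The center receives $\frac23(UT_0+YT_1)$ times its own list, where
\begin{equation}\label{eq:UY}
U=\frac{z^{d_1}+z^{d_2}}2,\qquad Y=\frac{c_1z^{d_1}+c_2z^{d_2}}2.
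\end{equation}
The remaining linear system has the identity as its matrix at $z=U=Y=0$. By Cramer's rule,
\begin{equation}
X(z)\triangleq\sum_ix_iz^i=\frac{P(z,U,Y)}{(1-z)^nQ(z,U,Y)},
\end{equation}
where $n\ge0$ and the coprime polynomials $P,Q$ depend only on the strategy. Moreover $Q(0,0,0)\ne0$ and, after factoring out all powers of $1-z$,
\[
Q_0(U,Y)\triangleq Q(1,U,Y)\not\equiv0.
\]

\emph{Step 3: Zeros give poles.} Let $q(z)$ be $Q$ evaluated along \eqref{eq:UY}. We claim that there is a finite set $\mathcal E$ such that, for all but finitely many $(d_1,d_2)$ and all admissible parameters, every zero of $q$ outside $\mathcal E$ is a limit of poles of $X$ for admissible parameters.

The common zeros of $P$ and $Q$ in $\mathbb{C}^3$ form finitely many points and irreducible curves. Let $\mathcal E$ consist of $0$, $1$, and the values of $z$ on those components where $z$ is constant. Each other component lies in the surface $2U=z^{d_1}+z^{d_2}$ for at most one unordered pair of delays. Discard these pairs. For any remaining pair, those components meet the surface in finitely many points.

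Given a zero $z_*\notin\mathcal E$, perturb $c_1$. The perturbed polynomials have zeros tending to $z_*$. Different values of $c_1$ yield different points $(z,U,Y)$, since $z\ne0$. Hence $P\ne0$ at all but finitely many of these points, which proves the claim.

Convergence excludes poles of $X$ in the open unit disc. Thus $q$ has no zeros in $\{|z|<1\}\setminus\mathcal E$.

\emph{Step 4: Consequences of stability.} We use the following fact three times.
\begin{quote}
$(*)$ Let $f(z,u)$ be a polynomial such that, for all large $N$, the function $f(z,z^N)$ has no zeros in the open unit disc outside a fixed finite set. If $z_0$ is a root of unity and $f(z_0,0)\ne0$, then $f(z_0,u)\ne0$ for $|u|<1$.
\end{quote}
To prove it, put $z=z_0e^{s/N}$, let $N\to\infty$ through multiples of the order of $z_0$, and apply Hurwitz's theorem on $\operatorname{Re}s<0$.

First, choose $|c|<1-\varepsilon$ with $Q_0(u,cu)\not\equiv0$. Taking $d_1=d_2=N$, apply $(*)$ to $Q(z,u,cu)$. For all but finitely many roots of unity $z_0$, the function $Q(z_0,u,cu)$ is zero-free on $|u|<1$. Letting $z_0\to1$ shows that
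\[
Q_0(0,0)\ne0.
\]
Second, fix any admissible parameters and an integer $l\ge1$. Take $d_1=(l+2)N$, $d_2=lN$ and $z_0=1$. Then $(*)$ gives
\[
Q_0\Big(u^l\,\frac{u^2+1}2,\ u^l\,\frac{c_1u^2+c_2}2\Big)\ne0\qquad\text{for }|u|<1.
\]
Third, since this holds for every $l$, we may apply $(*)$ to $Q_0\big(u(z^2+1)/2,\ u(c_1z^2+c_2)/2\big)$ at a root of unity $z_0=e^{\jmath\vartheta}$, with $0<\vartheta<\pi/2$. The result is
\begin{equation}\label{eq:phase}
Q_0(U,c'U)\ne0\qquad\text{for }|U|<\cos\vartheta,\quad c'=c+\jmath h\tan\vartheta.
\end{equation}

\emph{Step 5: Consequence of exactness.} Fix $d_1=d_2=d$. Since $x_i\to1/(1-c)$ for $|c|<1-\varepsilon$,
\[
\frac{Q_0(1,c)}{1-c}=\lim_{z\to1}(1-z)^{1-n}P(z,z^d,cz^d).
\]
As in \eqref{eq:taylor}, the right side is a polynomial in $c$. Therefore $Q_0(1,1)=0$.

\emph{Step 6: Consequence of fast convergence.} Let $r>0$. Suppose that, for infinitely many $d=d_1=d_2$, all admissible games satisfy $\limsup_i|x_i-x^o|^{1/i}\le e^{-r/d}$. Then $X$ has no pole in $|z|<e^{r/d}$ other than $z=1$.

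By Step 3, the functions $Q(e^{s/d},e^s,ce^s)$ are eventually zero-free on each compact subset of $\{\operatorname{Re}s<r\}\setminus\{0\}$. Their limit $Q_0(e^s,ce^s)$ is not identically zero, so it is zero-free on this set. Being $2\pi\jmath$-periodic, it is also nonzero at $s=0$. Thus
\begin{equation}\label{eq:fast}
Q_0(U,cU)\ne0\qquad\text{for }|U|<e^r,\quad|c|<1-\varepsilon.
\end{equation}

\emph{Step 7: Comparison.} Let $b\ge1$ be the total degree of $Q_0$. The polynomial $\lambda^bQ_0(1/\lambda,c/\lambda)/Q_0(0,0)$ is monic in $\lambda$, with coefficients polynomial in $c$. Let $\varphi(c)$ be the logarithm of the largest modulus of its roots. Vesentini's theorem~\cite{Ves} states that the logarithm of the spectral radius of an analytic matrix function is subharmonic. Applied to the companion matrix, it shows that $\varphi$ is subharmonic on $\mathbb{C}$.

Step 5 gives $\varphi(1)\ge0$. Consider the circle $c'=1-4\varepsilon e^{\jmath\psi}$. In \eqref{eq:phase}, take $c=1-2\varepsilon$ and a root of unity with $6\varepsilon<\tan\vartheta<7\varepsilon$. Every point of the circle is obtained with $|h|<1$, so on the whole circle
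\[
\varphi(c')\le-\ln\cos\vartheta\le\tfrac12\tan^2\vartheta\le25\varepsilon^2.
\]
On the arc $|\psi|\le\pi/3$, we have $|c'|^2\le1-4\varepsilon+16\varepsilon^2<(1-\varepsilon)^2$, and \eqref{eq:fast} gives $\varphi(c')\le-r$. The mean-value inequality now yields
\[
0\le\varphi(1)\le-\frac r3+\frac{50\varepsilon^2}3,\qquad\text{that is,}\qquad r\le\frac{3200}{\kappa^2}.
\]
The supposition of Step 6 therefore fails for $r=3300/\kappa^2$. Since $\tau=d+2$, the theorem follows.
\end{proof}

On the networks with $d_1=d_2$, a strategy designed for that network can evaluate $F$ at any point in $O(\tau)$ iterations. The extragradient method then needs only $O(\kappa\tau\log(1/\epsilon))$ iterations. The additional factor $\kappa$ in Theorem~\ref{thm:lower} thus comes from having to converge on the other networks too. The proof uses unknown latencies, and the best rate for strategies that need only handle unit latencies remains open.

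\section{Numerical Example}\label{sec:example}
We close with an example, computed in closed form, in which the instability already occurs for small, fully connected teams. All agents use the zero-sum costs
\begin{equation}
J^{(1)}(x,y)=-J^{(2)}(x,y)=\frac\nu2x^2+xy-\frac\nu2y^2,
\end{equation}
for which $\delta^2=1+\nu^2$. Centralized play converges exactly when $0<\mu<2\nu/\delta^2$.

Give each team $K\ge2$ agents with uniform combination weights and unit latencies. For inference, one agent copies the opposing action, and the others average all $K$ estimates. Let $u_i=x_i+\jmath y_i$, and let $\widehat u_i$ collect the average estimates of $x$ and $y$ in the same way. Competing diffusion reduces to
\begin{equation}
u_i=(1-\mu\nu)u_{i-1}+\jmath\mu\widehat u_{i-1},\qquad \widehat u_i=\Big(1-\frac1K\Big)\widehat u_{i-1}+\frac{u_{i-1}}K.
\end{equation}
Its eigenvalues are $1+s$, where $(s+\mu\nu)(s+1/K)=\jmath\mu/K$. By the quadratic formula, one root has $\operatorname{Re}s>0$ whenever
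\begin{equation}
\mu K>\nu(1+\mu\nu K)^2.
\end{equation}
Take $\nu=0.1$ and $\mu=0.005$, about one fortieth of the centralized limit. Competing diffusion is then unstable for every team size from $21$ to $195{,}000$. The same step-size satisfies $\mu\le\nu/(16\delta^2)$. By Theorems~\ref{thm:echo} and~\ref{thm:free}, both versions of echo diffusion converge to the equilibrium for every $K$, and on every other network as well.

\end{document}
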